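# Localized Multiresolution with Two Scaling Ratios: A Characterization of Spline Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multiresolution approximation is built on one scaling ratio, usually 2, although its principles are meant to favor no scale. We study the approximation spaces which are nested for two multiplicatively independent integer ratios, such as 2 and 3. Suppose first that there is one scaling function on $\mathbf R^d$, decreasing like $|x|^{-d-\varepsilon}$. In one dimension, two such ratios are possible if and only if the space is band-limited or is a space of fractional splines with rational knots. In any dimension, either the Fourier transform of the scaling function vanishes at high frequencies in an open dense set of directions, or the space consists of the splines of a homogeneous Fourier multiplier. This multiplier is a differential operator when the scaling function decreases rapidly. In the plane, one further ratio containing an irrational rotation leaves only band-limited spaces and polyharmonic splines. We then allow any finite number of exponentially decreasing scaling functions. We prove that all the signals common to two such spaces with independent ratios satisfy, outside a lattice, one homogeneous partial differential equation with constant coefficients. No result assumes compact support or rational filters.

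## 1. Introduction

The size of an object in an image is an accident of the viewing distance, so a model of resolution should treat all scales alike. In scale-space theory, requirements of this kind are very restrictive. From causality, homogeneity and isotropy, Koenderink [11] derived a single equation, the diffusion equation. Mallat [13] proposed corresponding principles for sampled approximations. One of them is that no resolution is privileged, but it is expressed through a single ratio, set to 2 for convenience. The resulting model has an infinite-dimensional family of solutions, described by quadrature filters, and the principles do not distinguish between them.

In this paper we show how much of this freedom comes from using only one ratio. We keep the model and ask that the same space be nested for a second, independent ratio. In one dimension, a rapidly decreasing scaling function must then be band-limited, like those of Meyer, or generate polynomial splines, like those of Battle and Lemarié. In several dimensions, under the hypotheses of theorems 2 and 4, the principles again produce a differential equation.

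That splines accept many ratios is well known. This is true of fractional and complex splines [21, 6] and of polyharmonic and elliptic splines [12, 14]. Our subject is the converse. For one compactly supported function of one variable, Sun and Zhang [20] and Dai, Sun and Zhang [4] showed that two ratios essentially force a B-spline. The problem is related to Cobham's theorem on automata in two bases [3] and to Furstenberg's work on multiplication by 2 and 3 [8]. Rational filters in one variable lead to pairs of Mahler equations, which were treated by Adamczewski and Bell [1] and by Schäfke and Singer [17]. De Shalit [18] proved a related periodicity theorem for meromorphic functions. These results on functional equations rely on an algebraic structure or on a discrete set of zeros, and a general quadrature filter has neither.

The two filters also form a cocycle over multiplication by the two ratios, and Katok and Schmidt [10] proved that real Hölder cocycles of this type are rigid. Their theorem does not apply to the logarithm of a low-pass filter, since such a filter has zeros. Splines and band-limited spaces arise precisely from these zeros.

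Section 2 describes the model. Sections 3 and 4 give the results for one scaling function, in one and in several dimensions. Section 5 treats several scaling functions, and section 6 draws some consequences. Complete proofs are given in the appendices.

## 2. Scaling ratios

We write $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$. A function on $\mathbf R^d$ is *$N$-periodic* if it is invariant under $N\mathbf Z^d$, and *periodic* if this holds with $N=1$.

### 2.1. Characterization and modeling

Let $V\subset\mathbf L^2(\mathbf R^d)$ be the space of approximations at the resolution 1. We use three principles.

- An approximation is described by one sample per lattice point.

We suppose that the integer translates of a function $\phi$ form a Riesz basis of $V$. For $f\in\mathbf L^2$ we then have

$$f\in V\iff \hat f=c\,\hat\phi\ \text{ with } c \text{ measurable and periodic.}\tag{1}$$

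More generally, $f\in \mathbf L^2$ is in the closed span of the integer translates of arbitrary $\phi_1,\dots,\phi_r\in\mathbf L^2$ if and only if $\hat f=\sum c_i\hat\phi_i$ with measurable periodic $c_i$ [2].

- The samples carry local information.

We call $\phi$ a *regular scaling function* if $\hat\phi$ satisfies a Hölder condition of some exponent $\gamma>0$ on bounded sets, and

$$\hat\phi(0)\neq0,\qquad \forall\xi\ \ \exists k\in\mathbf Z^d:\ \hat\phi(\xi+k)\ne0 .\tag{2}$$

The scaling function of a multiresolution approximation is regular as soon as $|\phi(x)|\le C(1+|x|)^{-d-\varepsilon}$. Indeed $\hat\phi$ is then Hölder continuous, and $\sum_k|\hat\phi(\xi+k)|^2$ is continuous, hence everywhere positive. The condition $\hat\phi(0)\ne0$ is the usual consequence of the convergence of the approximations [13].

- The approximation is preserved when the resolution is increased, and this does not depend on a particular ratio.

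We say that $V$ *accepts* the integer ratio $n\ge2$ if

$$f(x)\in V\ \Longrightarrow\ f(x/n)\in V.\tag{3}$$

This means that the spaces at the resolutions $n^j$ are nested. By (1), it is equivalent to the existence of a periodic filter $H_n$ such that

$$\hat\phi(n\xi)=H_n(\xi)\,\hat\phi(\xi)\quad\text{almost everywhere.}\tag{4}$$

A space which accepts $p$ accepts all its powers. We therefore consider two *independent* ratios $p$ and $q$, meaning that $\log p/\log q$ is irrational. A space which accepts both satisfies (4) for every $n$ in

$$\Sigma=\{p^aq^b:\ a,b\ge0\}.$$

### 2.2. Splines of a homogeneous function

Let $h$ be measurable, nonzero almost everywhere, and homogeneous of complex degree $-\alpha$, so that $h(t\xi)=t^{-\alpha}h(\xi)$ for $t>0$. For $x_0\in\mathbf R^d$ we define

$$S(h,x_0)=\{f\in\mathbf L^2:\ \hat f(\xi)=e^{-2\pi i x_0\cdot\xi}\,c(\xi)\,h(\xi),\ \ c\text{ measurable and periodic}\}.\tag{5}$$

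Replacing $\xi$ by $n\xi$ shows that this space accepts every $n$ such that $(n-1)x_0\in\mathbf Z^d$. If $x_0$ is rational, these integers include independent pairs.

When $1/h$ is a homogeneous polynomial $Q$,

$$S(1/Q,x_0)=\Big\{f\in\mathbf L^2:\ Q(\partial)f=\sum_{k\in\mathbf Z^d}a_k\,\delta_{x_0+k}\Big\}.\tag{6}$$

For $d=1$ and $Q=\xi^m$ we obtain the polynomial splines of degree $m-1$ with simple knots at $x_0+\mathbf Z$.

## 3. The one-dimensional classification

We call $V$ *band-limited* if $\hat\phi$ has compact support.

**Theorem 1**

*Let $V\subset\mathbf L^2(\mathbf R)$ have a regular scaling function $\phi$ and accept at least one ratio. Then $V$ accepts two independent ratios if and only if one of the following holds.*

*(a) $V$ is band-limited.*

*(b) $V=S(h,x_0)$, where $x_0$ is rational and*

$$h(\xi)=\xi^{-\alpha}\ \ (\xi>0),\qquad h(\xi)=c\,|\xi|^{-\alpha}\ \ (\xi<0),\qquad c\ne0,\quad \operatorname{Re}\alpha>\tfrac12.\tag{7}$$

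*Every space in (b) has a regular scaling function. If in case (b) the function $\hat\phi$ is $C^\infty$, then $V$ is a space of polynomial splines with simple knots at $x_0+\mathbf Z$.*

Appendix 3 derives this from theorem 2 below. The last statement applies when $\phi$ decreases faster than every power. Up to a translation, the spaces of Battle and Lemarié are thus the only ones which accept two independent ratios, have a rapidly decreasing scaling function, and are not band-limited.

## 4. Extension to several dimensions

In several dimensions a space can be band-limited in most directions without being band-limited. An example is the tensor product of a Meyer space and a spline space. We call $\hat\phi$ *thin* if every direction in some open dense subset of the unit sphere has a conical neighborhood in which $\hat\phi(\xi)=0$ for $|\xi|$ large. For $d=1$ this means that $\hat\phi$ has compact support.

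**Theorem 2**

*Let $V\subset\mathbf L^2(\mathbf R^d)$ have a regular scaling function $\phi$ and accept two independent ratios $p$ and $q$. If $\hat\phi$ is not thin, then*

$$V=S(h,x_0),$$

*where $h$ is nonzero almost everywhere and homogeneous of degree $-\alpha$, with $\operatorname{Re}\alpha>d/2$, and where $(p-1)x_0$ and $(q-1)x_0$ belong to $\mathbf Z^d$.*

*If moreover $\hat\phi$ is $C^\infty$, then $1/h$ is a homogeneous polynomial and $V$ is given by (6).*

Appendix 2 gives the proof, which rests on the following observation. Equation (4) relates the values of $\hat\phi$ at two high frequencies whose distance is an element of $\Sigma$ of comparable size. A logarithmic number of these long steps can be combined into a short step. The errors are small enough to show that $\hat\phi$ is asymptotically periodic, and the scaling relations then turn this estimate into an exact formula.

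For images we can also ask that no orientation be favored. We identify $\mathbf R^2$ with $\mathbf C$. Definition (3) then makes sense for a Gaussian integer $w$, which acts by a rotation and a dilation.

**Theorem 3**

*Let $V\subset\mathbf L^2(\mathbf R^2)$ have a regular scaling function and accept two independent ratios. Suppose that $V$ also accepts a Gaussian integer $w$ whose argument is not a rational multiple of $\pi$, for example $2+i$. Then either $V$ is band-limited, or*

$$V=S(|\xi|^{-\alpha},x_0)\qquad\text{with }\operatorname{Re}\alpha>1\text{ and }x_0\text{ rational.}$$

The proof is in appendix 3. These are the polyharmonic splines, associated with the powers of the Laplacian. Every such $\alpha$ occurs, with

$$\hat\phi(\xi)=\big((\sin^2\pi\xi_1+\sin^2\pi\xi_2)/|\pi\xi|^2\big)^{\alpha/2}.$$

## 5. Extension to several scaling functions

Finite elements and multiwavelets use several samples per lattice point. The filters are then matrices which need not commute, and the argument of theorem 2 no longer applies.

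We call $V$ *exponentially localized* if it has a Riesz basis made of the integer translates of finitely many functions $\phi_i$, with $e^{a|x|}\phi_i\in\mathbf L^2$ for some $a>0$. In this setting the two ratios may belong to two different spaces.

**Theorem 4**

*Let $V$ and $V'$ be exponentially localized subspaces of $\mathbf L^2(\mathbf R^d)$. Suppose that $V$ accepts $p$, that $V'$ accepts $q$, and that $p$ and $q$ are independent. Then there exist a homogeneous polynomial $Q\neq0$ and an integer $N\ge1$ such that every $f\in V\cap V'$ satisfies*

$$Q(\partial)f=0\quad\text{outside } N^{-1}\mathbf Z^d .$$

*In one dimension, $f$ is therefore a piecewise polynomial with knots in $N^{-1}\mathbf Z$.*

Appendix 4 gives the proof. We study the operators which magnify a signal about a rational point, as Daubechies and Lagarias [5] did to measure regularity. The second ratio makes their principal eigenfunctions homogeneous, up to logarithmic terms. A joint spectral radius formula then shows that there are enough eigenfunctions to describe the whole space.

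Exponential decrease cannot be replaced by rapid decrease in this theorem, because of the Meyer spaces. For $d\geq2$ one cannot conclude that $f$ is piecewise polynomial, because the spaces $S(|\xi|^{-2m},0)$, with $m$ an integer greater than $d/2$, are exponentially localized [12].

## 6. Applications

Consider a dyadic multiresolution approximation whose scaling function is regular and has a Fourier transform which is not thin. Theorem 2 leaves two possibilities for the set of integer ratios it accepts. Either this set consists of the powers of 2, or $V=S(h,0)$ and it contains every integer $n\ge 2$. If the approximations can be carried without loss to a grid three times finer, they can therefore be carried to every integer refinement of the grid.

Consider next a dyadic and a triadic wavelet representation, both with exponentially decreasing scaling functions. Their spaces at the resolutions $2^j$ and $3^{j'}$, for $j,j'\ge0$, are again exponentially localized. By theorem 4, a one-dimensional signal whose details vanish beyond some level in both representations is a piecewise polynomial. No choice of filters gives the two pyramids any other such signal in common. This is the analogue for wavelets of Cobham's theorem.

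## 7. Conclusion

We have shown that a second scaling ratio gives the multiresolution principles a rigidity comparable to that of the scale-space axioms. With one regular scaling function, the classification is complete in one dimension, and it yields spline spaces in every dimension when the spectrum is not thin. With several exponentially decreasing scaling functions, it yields a differential equation without exception. We have not classified the thin spaces for $d\ge2$, nor treated several scaling functions with slower than exponential decrease.

## Appendices

Appendix 1 contains an arithmetic lemma, which appendix 2 uses to prove theorem 2. Appendix 3 derives theorems 1 and 3. Appendix 4 proves theorem 4 and is independent of the others. We use throughout that multiplication by an integer $n\ge2$ preserves the Lebesgue measure of a torus and is ergodic.

## Appendix 1

### Sums of elements of $\Sigma$

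**Lemma**

*Fix $0<\kappa<1$ and let $W(X)=\Sigma\cap[X/(1+\kappa),X]$.*

*(i) $W(X)$ is not empty for $X$ large.*

*(ii) There is a constant $C$ such that, for every large real $Y$, some $m\in\Sigma$ has the following property. For each integer $j$ with $|j|\le Y$, the number $mj$ is a sum of at most $C\log Y$ terms $\pm n$ with $n\in W(mY)$, and all the partial sums have modulus at most $2mY$.*

*Proof.* Since $\log q/\log p$ is irrational, there is an $M$ such that any $M$ consecutive multiples of $\log q$ meet, modulo $\log p$, every arc of length $\log(1+\kappa)$. Hence any $M$ consecutive integers in $[0,\log_qX-1]$ include the exponent $b$ of some $p^aq^b\in W(X)$. This proves (i).

Since $1+\kappa<p$, each exponent $b$ occurs at most once. List $W(X)$ as $n_l=p^{a_l}q^{b_l}$, $0\le l\le L$, with $b_l$ increasing. Then $L\le\log_qX$. The numbers $b_0$, $b_l-b_{l-1}$ and $\log_qX-b_L$ are bounded independently of $X$, and so are $a_L$ and $|a_l-a_{l-1}|$. There is thus a fixed power $R$ of $p$ such that $n_{l-1}$ divides $Rn_l$.

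Let $g(X)$ be the greatest common divisor of $W(X)$, and let $J$ be a multiple of $g(X)$ with $|J|\le X$. Write $J=\sum d_ln_l$ with integer coefficients. For $l=L,\dots,1$ in turn, reduce $d_l$ modulo $R$ and carry the excess to $d_{l-1}$. We obtain $0\le d_l<R$ for $l\ge1$, and hence $|d_0|\le2(1+LR)$. So $J$ is a sum of $O(\log X)$ terms $\pm n_l$. Order them by taking a positive term when the partial sum is at most $J$, and a negative term otherwise. The partial sums then stay within $X$ of $J$.

It remains to find $m\le Y^{O(1)}$ in $\Sigma$ which is divisible by $g(mY)$. For a prime dividing $pq$, with valuation $v$, put $s=v(p)/\log p$ and $t=v(q)/\log q$. Independence gives $s\ne t$. By considering $n_0$ and $n_L$ we get

$$v(g(X))\le\min(s,t)\log X+O(1).$$

Let $m$ be the product of the largest power of $p$ and the largest power of $q$ not exceeding $Y^K$. Then

$$v(m)-v(g(mY))\ge\big(K|s-t|-\min(s,t)\big)\log Y-O(1).$$

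For a fixed large $K$ and all large $Y$, this is positive for every prime dividing $pq$. ∎

## Appendix 2

### Proof of theorem 2

Write $F=\hat\phi$ and $U=\{F\neq0\}$. In this appendix $|\cdot|$ is the maximum norm on $\mathbf R^d$, and $e_1,\dots,e_d$ is the standard basis. Equation (4) and continuity give

$$F(n\xi+nk)\,F(\xi)=F(n\xi)\,F(\xi+k)\qquad(\xi\in\mathbf R^d,\ k\in\mathbf Z^d,\ n\in\Sigma).\tag{8}$$

Choosing $k$ by (2), we see that

$$n\xi\in U\ \Longrightarrow\ \xi\in U.\tag{9}$$

Let $A$ be the closed set of limits of $\xi_\nu/|\xi_\nu|$, where $\xi_\nu\in U$ and $|\xi_\nu|\to\infty$. For $t>0$, part (i) of the lemma gives $n_\nu\in\Sigma$ with $|\xi_\nu|/n_\nu\to t$. By (9), $tA$ lies in the closure of $U$. Since $F$ is not thin, $A$ has an interior point in the sphere. Hence $U$ is dense in an open cone $\Gamma$, with $0\notin\Gamma$. In identities between continuous functions on open subsets of $\Gamma$, we may therefore cancel factors $F(y)$ and $F(ny)$.

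**Step 1. Long steps.** There is a closed cube $K\subset\Gamma$, with center $z_0$, on which $F(z)$ and all the $F(z+e_i)$ are nonzero. On $K$ we can write $F(z+e_i)/F(z)=\exp\ell_i(z)$, with $\ell_i$ Hölder of exponent $\gamma$. By (8),

$$F(x+ne_i)=\exp\big(\ell_i(x/n)\big)F(x)\qquad(n\in\Sigma,\ x\in nK).\tag{10}$$

Take $u>u'$ in $\Sigma$ and put

$$D=u-u',\qquad y_0=uz_0,\qquad B=\{|y-y_0|\le20D\}.$$

We choose $u/u'$ so close to 1 that $y/u$ and $(y+De_i)/u'$ lie in $K$ for all $y\in B$. Put $\lambda_i(y)=\ell_i(y/u)-\ell_i((y+De_i)/u')$. Applying (10) forward with $nu$ and backward with $nu'$ gives

$$F(x+nDe_i)=\exp\big(\lambda_i(x/n)\big)F(x)\qquad(n\in\Sigma,\ x\in nB).\tag{11}$$

We use the lemma with $\kappa=D/|y_0|$, which is less than $1/20$ because $0\notin B$. If $n\in W(X)$ and $|x-Xy_0|\le10DX$, then $|x/n-y_0|\le10D(1+\kappa)+D$, so (11) applies.

**Step 2. Asymptotic periodicity.** Let $Y$ be large, let $m$ be given by the lemma, and put $X=mY$. Suppose that $|y-Yy_0|<8DY$ and that $j$ is an integer with $|j|\le Y$. The lemma joins $my$ to $my+mjDe_i$ by $O(\log Y)$ steps $\pm nDe_i$, which stay within $10DX$ of $Xy_0$. The same steps serve for all $y$. By (11),

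$$F(my+mjDe_i)=\exp\big(\Lambda_{ij}(y)\big)F(my),$$

where $\Lambda_{ij}$ is a sum of $O(\log Y)$ terms $\pm\lambda_i((my+\text{const})/n)$. We apply (8) with $n=m$ and cancel $F(my)$. This gives

$$F(y+jDe_i)=\exp\big(\Lambda_{ij}(y)\big)F(y),\qquad |\Lambda_{ij}(y)-\Lambda_{ij}(y')|\le C\log Y\,\Big(\frac{|y-y'|}{Y}\Big)^{\gamma}.\tag{12}$$

In particular $r_i(y)=F(y+De_i)/F(y)$ extends continuously, without zeros, to these cubes.

Let $B_Y=\{|y-Yy_0|<DY\}$ and $\delta=\gamma/2$. When $y$ and $y+jDe_l$ lie in $B_Y$ and $|j|\le Y$, computing $F(y+De_i+jDe_l)$ in two ways gives

$$\frac{r_i(y+jDe_l)}{r_i(y)}=\exp\big(\Lambda_{lj}(y+De_i)-\Lambda_{lj}(y)\big)=1+O(Y^{-\delta}).$$

The estimate on $\Lambda_{i1}$ also gives $r_i(y+t)/r_i(y)=1+O(Y^{-\delta})$ for $|t|\le D$. Every point of $B_Y$ is reached from the center by $d$ moves of the first kind and one of the second. Hence $r_i(y)/r_i(Yy_0)=1+O(Y^{-\delta})$ on $B_Y$.

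Now $Y'y_0\in B_Y$ for $Y\le Y'<(1+\kappa)Y$. Summing the errors along a geometric progression, we find constants $\zeta_i\ne0$ such that

$$r_i(y)=\zeta_i\exp g_i(y),\qquad g_i(y)=O(|y|^{-\delta})\quad\text{on }\ \mathcal C=\bigcup_{Y>Y_1}B_Y,\tag{13}$$

with $g_i$ continuous. We take $Y_1>p$ large enough that $|g_i|<1$. The set $\mathcal C$ is open and convex, and $t\mathcal C\subset\mathcal C$ for $t\ge1$.

**Step 3. Exact homogeneity.** If $y$ and $y+De_i$ are in $\mathcal C$ and $n\in\Sigma$, then (8) gives

$$r_i(y)=\prod_{a=0}^{n-1}r_i(ny+aDe_i).$$

Letting $y$ tend to infinity shows that $\zeta_i^n=\zeta_i$. It follows that

$$g_i(y)=\sum_{a=0}^{n-1}g_i(ny+aDe_i).\tag{14}$$

Indeed, the difference of the two sides is continuous on a convex set, has values in $2\pi i\mathbf Z$, and tends to 0 at infinity.

For $s=j/n\ge0$, with $j$ an integer and $n\in\Sigma$, and for a segment $[y,y+sDe_i]\subset\mathcal C$, define

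$$\mu_i(y,s)=\sum_{a=0}^{j-1}g_i(ny+aDe_i).$$

By (14) this does not depend on the representation of $s$. It is continuous in $y$, additive along segments, and satisfies

$$\mu_i(ny,ns)=\mu_i(y,s)\qquad(n\in\Sigma).\tag{15}$$

By (13), $\mu_i(y,1/n)=O(n^{-\delta})$ uniformly in $y$. Expanding $s<1$ in base $pq$, we deduce $|\mu_i(y,s)|\le Cs^\delta$. Thus $\mu_i$ extends to real $s$ as a jointly continuous function with the same properties.

For a square of side $D$ in $\mathcal C$, the number

$$g_i(z)+g_l(z+De_i)-g_i(z+De_l)-g_l(z)$$

has exponential 1 and modulus less than 4, so it is zero. By subdivision and continuity, the oriented sum of the $\mu_i$ around any coordinate rectangle in $\mathcal C$ vanishes. The $\mu_i$ therefore have a primitive on each open box in $\mathcal C$, unique up to a constant. As $\mathcal C$ is simply connected, there is a continuous function $G$ on $\mathcal C$ such that

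$$\mu_i(y,s)=G(y+sDe_i)-G(y).$$

By (15), $G(ny)-G(y)$ does not depend on $y$ when $n\in\Sigma$. The same then holds for $G(ty)-G(y)$ when $t\ge1$ is a quotient of two elements of $\Sigma$. These quotients are dense, so it holds for all $t\ge1$. This difference is continuous and additive in $\log t$. Hence

$$G(ty)=G(y)-\alpha\log t\qquad\text{for some }\alpha\in\mathbf C.$$

Put $P=Fe^{-G}$ and $N=(p-1)D$. Since $\mu_i(y,1)=g_i(y)$, we have $P(y+De_i)=\zeta_iP(y)$ in $\mathcal C$, with $\zeta_i^{p-1}=1$. On each cube $B_Y$, the function $P$ is thus the restriction of a continuous $N$-periodic function. Two nearby cubes share a full period, so this function does not depend on $Y$. We still call it $P$.

**Step 4. Extension to all frequencies.** By (9), applied in $\mathcal C$, multiplication by $p$ maps the zero set of $P$ in $\mathbf R^d/N\mathbf Z^d$ into itself. The complement of this set is open and nonempty, so ergodicity gives $P\ne0$ almost everywhere. The identity

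$$H_n(\xi)=n^{-\alpha}P(n\xi)/P(\xi)\tag{16}$$

holds almost everywhere on $\mathcal C$. Both sides are $N$-periodic, so it holds almost everywhere on $\mathbf R^d$.

Define $h=F/P$. By (4) and (16), $h(n\xi)=n^{-\alpha}h(\xi)$ almost everywhere. Thus $|\xi|^\alpha h(\xi)$ is invariant under a dense group of dilations, and is almost everywhere a function of the direction alone. We may therefore take $h$ homogeneous of degree $-\alpha$.

On the open cone generated by $\mathcal C$, we can take $h$ to be the homogeneous extension of $e^G$, which is continuous and has no zeros. Since $\sum_k|F(\xi+k)|^2$ is finite almost everywhere, this forces $\operatorname{Re}\alpha>d/2$. Since $F\neq0$ near the origin, $h\ne0$ almost everywhere.

**Step 5. Reduction of the period.** For $k\in\mathbf Z^d$, let $\pi_k(\xi)=P(\xi+k)/P(\xi)$. It depends only on $k$ modulo $N$. The periodicity of (16) gives

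$$\pi_{nk}(n\xi)=\pi_k(\xi)\qquad(n\in\Sigma).$$

Choose a power $n>1$ of $p$ with $n^2\equiv n\pmod N$. Then $\pi_{nk}(n\xi)=\pi_{n^2k}(n\xi)=\pi_{nk}(\xi)$. By ergodicity $\pi_{nk}$ is constant, and so is $\pi_k$.

The map $k\mapsto\pi_k$ is thus a character of $(\mathbf Z/N\mathbf Z)^d$, which we write $e^{-2\pi i x_0\cdot k}$. The relations $\pi_{pk}=\pi_{qk}=\pi_k$ say that $(p-1)x_0$ and $(q-1)x_0$ are in $\mathbf Z^d$. We have obtained

$$F(\xi)=e^{-2\pi i x_0\cdot\xi}P_0(\xi)\,h(\xi),\tag{17}$$

with $P_0$ continuous, periodic and nonzero almost everywhere. By (1), $V=S(h,x_0)$.

**Step 6. The smooth case.** Suppose that $F$ is $C^\infty$, and choose $k\in\mathbf Z^d\cap\mathcal C$. The function

$$\rho(\xi)=e^{2\pi i x_0\cdot k}F(\xi+k)/F(\xi)$$

is smooth near 0 and equals $h(\xi+k)/h(\xi)$ almost everywhere. So $1/h$ agrees almost everywhere with a continuous homogeneous function, and for almost every $\xi$,

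$$\lim_{t\to0^+}t^{-\alpha}\rho(t\xi)=h(k)/h(\xi)\ne0 .$$

Hence $\rho$ is not flat at 0. Let $Q$ be its first nonzero homogeneous Taylor term, of degree $m$. Then $t^{m-\alpha}$ has a finite nonzero limit, so $\alpha=m$ and $1/h=Q/h(k)$. ∎

## Appendix 3

### Proof of theorem 1

Necessity and the last statement are the case $d=1$ of theorem 2. The spaces in (b) accept independent ratios by section 2.2.

To find a regular scaling function for such a space, choose a periodic $P_0$ which equals $1/h$ near 0 and is smooth and nonzero outside $\mathbf Z$. The function $F$ defined by (17) is Hölder continuous and square integrable, and $F(0)=1$. The sum $\sum_k|F(\xi+k)|^2$ is continuous and positive, which gives (2) and the Riesz basis property.

Finally, let $V$ be band-limited and accept $p$. Apply (8) with a large power $n$ of $p$. For $\xi$ in a small interval $I$ about 0, we have $F(n\xi)\ne0$, and $F(n\xi+nk)=0$ for all $k\ne0$. Hence $F$ vanishes on $I+k$ for all $k\ne0$. We can assume that $I\subset(-\frac12,\frac12)$ and that $F$ has no zero on $I$.

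For every large integer $n'$, the function $F(n'\xi)$ is supported in $I$. Let $H_{n'}$ be the periodization of the function equal to $F(n'\xi)/F(\xi)$ on $I$ and to 0 elsewhere. It satisfies (4), so $V$ accepts all large ratios. ∎

### Proof of theorem 3

We use the objects of appendix 2, with the Euclidean norm. The hypothesis gives $F(\bar w\xi)=H(\xi)F(\xi)$ with $H$ periodic. As in (9), $\bar w\xi\in U$ implies $\xi\in U$. An irrational rotation therefore maps the closed set $A$ into itself, so $A$ is empty or is the whole circle. In the first case $V$ is band-limited.

In the second case (17) holds. The function

$$h(\bar w\xi)/h(\xi)=H(\xi)P(\xi)/P(\bar w\xi)$$

is $N$-periodic and homogeneous of degree 0. It has the periods $te_1$ and $te_2$ for all $t>0$, so it is constant. The angular part of $h$ is thus a measurable eigenfunction of an irrational rotation. Up to a constant factor, this gives $h=|\xi|^{-\alpha}(\xi/|\xi|)^m$ with $m\in\mathbf Z$.

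By continuity (17) now holds at every $\xi\ne0$, and (2) shows that $P_0$ has no zero outside $\mathbf Z^2$. Its winding number along the boundary of $[-\frac12,\frac12]^2$ is 0 by periodicity. Along a small circle about the origin it is $-m$, because $F(0)\ne0$. Hence $m=0$. ∎

## Appendix 4

### Proof of theorem 4

Let $\mathcal E$ be the set of functions $f$ such that $e^{a|x|}f\in\mathbf L^2$ for some $a>0$. Their Fourier transforms are real analytic. Let $\mathcal A$ be the ring of complex-valued, real analytic, periodic functions.

For a bounded operator $T$ on a complex Banach space, let $\|T\|_\chi$ be the infimum of the $\varepsilon$ for which the image of the unit ball has a finite $\varepsilon$-net. This seminorm is submultiplicative, and it does not increase on passing to a quotient by a closed invariant subspace. We use four published results.

- **(F)** The ring $\mathcal A$ is Noetherian (Frisch [7]).
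- **(N)** Outside the closed disc of radius $\|T\|_\chi$, the spectrum of $T$ consists of isolated eigenvalues with finite-dimensional spectral subspaces (Nussbaum [16]).
- **(BW)** Given a finite set of bounded operators, take the maxima of the norm, of $\|\cdot\|_\chi$ and of the spectral radius over all products of length $j$. Let $\hat\varrho$, $\varrho_\chi$ and $\varrho_r$ be the upper limits of their $j$-th roots. Then $\hat\varrho=\max(\varrho_\chi,\varrho_r)$. This generalized Berger–Wang formula originates with Shulman and Turovskii [19]; we use the version in [15, theorem 1.3].
- **(H)** If a distribution is annihilated by a differential operator with analytic coefficients, its analytic wave front set $WF_A$ lies in the characteristic set of the operator [9, theorem 8.6.1].

The passage to a common system in step 1 and to a stable rank in step 2 adapts devices of [17].

**Step 1. A system with both ratios.** For $f,g\in\mathcal E$, the function $\sum_k\hat f(\xi+k)\overline{\hat g(\xi+k)}$ has exponentially decreasing Fourier coefficients, so it belongs to $\mathcal A$. Consider the Gram matrix of these sums for the generators of $V$ and $V'$ together. Its left kernel at $\xi$ consists of the linear relations between their Fourier transforms on $\xi+\mathbf Z^d$.

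Over the fraction field of $\mathcal A$, this kernel has a basis with entries in $\mathcal A$, and this basis spans the pointwise kernel almost everywhere. Each basis vector defines a function $g_l\in V\cap V'\cap\mathcal E$. Every $f\in V\cap V'$ satisfies $\hat f=\sum c_l\hat g_l$ with measurable periodic $c_l$, so it lies in the closed span of the translates of the $g_l$. It is therefore enough to prove the conclusion for one function $g\ne0$ in $V\cap V'\cap\mathcal E$, and then to multiply the finitely many polynomials and integers obtained.

The Gram matrix of the generators of $V$ is invertible over $\mathcal A$. The Fourier transforms of the elements of $V\cap\mathcal E$ thus form a finitely generated $\mathcal A$-module, which contains all the $\hat g(p^a\xi)$. By (F), these functions generate the same submodule as those with $a<a_0$, for some $a_0\geq1$. The same holds for the $\hat g(q^b\xi)$, with some $b_0\geq1$.

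Let $\Phi$ be the column vector of the functions $g(x/p^aq^b)$ with $0\le a<a_0$ and $0\le b<b_0$. Then

$$\hat\Phi(n\xi)=M_n(\xi)\,\hat\Phi(\xi)\qquad(n=p,q),\tag{18}$$

where the matrices $M_n$ have entries in $\mathcal A$. We prove the conclusion for the components of any nonzero vector $\Phi\in\mathcal E^r$ satisfying (18).

**Step 2. Recurrences.** Call *rank* of $\Phi$ the largest dimension, over $\xi$, of the span of the vectors $\hat\Phi(\xi+k)$, $k\in\mathbf Z^d$. By analyticity it is attained almost everywhere. Replacing $\Phi(x)$ by $\Phi(x/p)$ preserves the form of (18) and does not increase the rank, and the conclusion for $\Phi(x/p)$ implies the conclusion for $\Phi$. We can thus assume that both have the same rank $s\ge1$.

Choose $s$ components, forming a vector $\Theta$, such that $\Theta(x/p)$ has rank $s$. Then $\Theta$ also has rank $s$, so there are $k_1,\dots,k_s\in\mathbf Z^d$ such that

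$$\Delta(\xi)=\det\big(\hat\Theta(\xi+k_1),\dots,\hat\Theta(\xi+k_s)\big)\not\equiv0.$$

Where $\Delta(\xi)\ne0$, Cramer's rule and (18) give, for all $k\in\mathbf Z^d$,

$$\hat\Phi(\xi+k)=\sum_{i=1}^s\beta_{i,k}(\xi)\,\hat\Phi(\xi+k_i),\tag{19}$$

$$\hat\Theta(p\xi+pk)=M(\xi)\,\hat\Theta(\xi+k).\tag{20}$$

Here $\Delta\beta_{i,k}$ and $\Delta M$ are analytic on $\mathbf R^d$. The $s\times s$ matrix $M$ is unique, hence periodic, and $\det M\not\equiv0$ by the choice of $\Theta$. The logarithm of the modulus of a nonzero analytic function is locally integrable, so

$$I=\int_{[0,1]^d}\log^+\|M(\xi)^{-1}\|\,d\xi<\infty .$$

**Step 3. Magnification operators.** By (18), $\Phi(x/p)=\sum_lm(l)\Phi(x-l)$ with exponentially decreasing matrices $m(l)$. Fix $\tau>d$ so large that

$$\theta=p^{-\tau}\sum_l\|m(l)\|\quad\text{satisfies}\quad2\theta<e^{-I}.\tag{21}$$

Let $\mathcal X$ be the space of functions $\sum_kc(k)\Phi(x-k)$, where the row vectors $c(k)$ satisfy $\|c\|=\sup_k|c(k)|(1+|k|)^{-\tau}<\infty$. With the quotient norm, $\mathcal X$ is a Banach space. It embeds continuously in $\mathbf L^2_{loc}$ and in the tempered distributions. For $n\in\Sigma$ and $b\in\mathbf Z^d$, the operator

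$$T_{n,b}f(x)=f\big((x+b)/n\big)$$

is bounded and injective on $\mathcal X$.

On coefficients, $T_{p,b}$ sends $c$ to $c'(l)=\sum_kc(k)\,m(l+b-pk)$. Dominated convergence gives

$$\limsup_{|l|\to\infty}\ (1+|l|)^{-\tau}\sum_k(1+|k|)^\tau\,\|m(l+b-pk)\|\le\theta .$$

Keeping only finitely many values of $l$ gives an operator of finite rank, so $\|T_{p,b}\|_\chi\le\theta$. Hence $\|T_{p^j,b}\|_\chi\le\theta^j$ for all $b$.

We call *mode* any generalized eigenvector of some $T_{p^j,b}$, $j\ge1$, for an eigenvalue of modulus greater than $\theta^j$. With $n=p^j$, this operator magnifies by $n$ about the rational point $x_0=b/(n-1)$. If $u$ is a mode about $x_0$ and $n'\in\Sigma$, then $T_{n',b'}u$ is a mode about $n'x_0-b'$, with the same $n$ and the same eigenvalue.

*The dilates of a mode about its center span a finite-dimensional space.* To see this, we first replace $u(x)$ by $u(x/q^a)$ with $a$ large, so that the denominator of $x_0$ is prime to $q$. Some power $n'>1$ of $q$ then satisfies $(n'-1)x_0\in\mathbf Z^d$. The magnifications by $n$ and by $n'$ about $x_0$ both act on $\mathcal X$, and they commute. The generalized eigenspace containing $u$ is finite-dimensional by (N), so each of them maps it bijectively onto itself. This space is therefore invariant under a dense group of dilations about $x_0$. Being closed in $\mathbf L^2_{loc}$, it is invariant under all of them.

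**Step 4. The Fourier transform of a mode.** Let $u$ be a mode about $x_0$, and let $w=e^{2\pi i x_0\cdot\xi}\hat u$. The dilates of $w$ span a finite-dimensional space, which is also spanned by the $(\xi\cdot\nabla)^jw$. This has two consequences. First, the open set on which $w$ is analytic is invariant under dilations. Second, $\Pi(\xi\cdot\nabla)w=0$ for some monic polynomial $\Pi$, so that by (H),

$$WF_A(\hat u)\subset\{(\eta,\zeta):\ \eta\cdot\zeta=0\}.$$

We have $\hat u=\hat c\,\hat\Phi$, where $\hat c$ is a periodic distribution. Multiplying (19) by $\hat c$, we obtain for all $k,l\in\mathbf Z^d$

$$\hat u(\xi+k)=\sum_i\beta_{i,k-l}(\xi+l)\,\hat u(\xi+l+k_i)\qquad\text{on }\{\Delta(\xi+l)\ne0\}.\tag{22}$$

Fix an integer $L>d(1+\max_i|k_i|_\infty)$ and put

$$\Omega=\{\xi\in(0,1)^d:\ \Delta(\xi)\,\Delta(\xi+Le_1)\cdots\Delta(\xi+Le_d)\ne0\}.$$

This open set has measure 1 and does not depend on $u$. Given $\xi\in\Omega$ and $\zeta\ne0$, choose $\nu$ with $|\zeta_\nu|$ maximal. Then $(\xi+Le_\nu+k_i)\cdot\zeta\ne0$ for every $i$. Equation (22) with $l=Le_\nu$ shows that $(\xi+k,\zeta)\notin WF_A(\hat u)$. Hence $\hat u$ is analytic on $\Omega+\mathbf Z^d$, and $w$ is analytic on the open cone $\Gamma_1$ generated by this set.

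Choose $l$ such that all the cubes $l+k_i+(-1,1)^d$ lie in $\Gamma_1$. By (22) with $k=0$, there are analytic functions $w_1$ and $w_2=\Delta(\cdot+l)$ on $(-1,1)^d$ such that $w=w_1/w_2$ where $w_2\ne0$. If the first nonzero homogeneous Taylor term of $w_2$ does not vanish at $\xi$, we have a Laurent expansion

$$w(t\xi)=\sum_{j\ge j_0}t^jR_j(\xi)\qquad\text{for small }t>0,$$

where $R_j$ is rational and homogeneous of degree $j$. The differential equation gives $\Pi(j)R_j=0$, so the sum is finite. For $\xi\in\Gamma_1$ the function $t\mapsto w(t\xi)$ is analytic on $(0,\infty)$, and the identity extends to $t=1$. Thus, almost everywhere on $\Omega+\mathbf Z^d$,

$$\hat u(\xi)=e^{-2\pi i x_0\cdot\xi}R(\xi),\tag{23}$$

where $R$ is a finite sum of homogeneous rational functions.

**Step 5. There are enough modes.** We claim that, for some $\xi\in\Omega$, the vectors $(\hat u(\xi+k_i))_{i\le s}$ span $\mathbf C^s$ when $u$ runs over the modes.

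Suppose not, and take a point where the dimension of their span is maximal. Near this point, the span is generated by a fixed finite set of modes and has constant dimension. There is therefore a smooth $v=(v_1,\dots,v_s)\not\equiv0$, with compact support in $\Omega$, such that $\sum_iv_i(\xi)\hat u(\xi+k_i)=0$ for every mode $u$. The functional

$$\Lambda(f)=\sum_i\big\langle\hat f(\cdot+k_i),v_i\big\rangle,$$

defined by the distribution pairing, is continuous on $\mathcal X$. It vanishes on the closed span $\mathcal X_0$ of the modes.

The operators $T_{p,b}$ with $b\in\{0,\dots,p-1\}^d$ act on $\mathcal X/\mathcal X_0$. Their products of length $j$ are the $T_{p^j,b}$ with $b\in\{0,\dots,p^j-1\}^d$. By (N) and the definition of $\mathcal X_0$, each of these has spectral radius at most $\theta^j$ on the quotient. The same bound holds for $\|\cdot\|_\chi$. By (BW), for these $b$,

$$|\Lambda(T_{p^j,b}f)|\le C(2\theta)^j\|f\|_{\mathcal X}.$$

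Let $\phi$ be a component of $\Theta$. Write an arbitrary $b\in\mathbf Z^d$ as $b'+p^jb''$, with $b'\in\{0,\dots,p^j-1\}^d$. Applying the last bound to $f=\phi(\cdot+b'')$ gives

$$|\Lambda(T_{p^j,b}\phi)|\le C(2\theta)^j(1+|b''|)^{-\tau}.$$

Now put $z_j(\xi)=\sum_iv_i(\xi)\,\hat\Theta(p^j(\xi+k_i))$. Componentwise,

$$\Lambda(T_{p^j,b}\Theta)=p^{jd}\int_{[0,1]^d} e^{2\pi i b\cdot\xi}\,z_j(\xi)\,d\xi .$$

Summing the Fourier series of $z_j$, we obtain $\sup|z_j|\le C'(2\theta)^j$.

On the other hand, (20) gives $z_j(\xi)=M(p^{j-1}\xi)\cdots M(\xi)\,z_0(\xi)$ almost everywhere. We have $z_0\ne0$ wherever $v\ne0$, because $\Delta\ne0$ on $\Omega$. At almost every such point, Birkhoff's ergodic theorem gives

$$\liminf_{j\to\infty}\frac1j\log|z_j(\xi)|\ge-I.$$

This contradicts (21) and proves the claim.

**Step 6. The differential equation.** By the claim, there are modes $u_1,\dots,u_s$ such that $\det(\hat u_\nu(\xi+k_i))$ is nonzero on an open subset of $\Omega$. By (23) this determinant is an exponential times a rational function, so it is nonzero almost everywhere.

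For almost every $\xi\in\Omega$, the sequences satisfying $a(k)=\sum_i\beta_{i,k}(\xi)a(k_i)$ form a space of dimension $s$. By (22) with $l=0$, the sequences $k\mapsto\hat u_\nu(\xi+k)$ are a basis of this space. By (19) it contains $k\mapsto\hat\phi(\xi+k)$ for each component $\phi$ of $\Phi$. Hence, almost everywhere,

$$\hat\phi(\xi)=\sum_{\nu=1}^sc_\nu(\xi)\,e^{-2\pi i x^{(\nu)}\cdot\xi}\,R^{(\nu)}(\xi),$$

where the $c_\nu$ are periodic, the $x^{(\nu)}$ are rational, and the $R^{(\nu)}$ are as in (23).

Let $Q$ be a homogeneous common denominator of the $R^{(\nu)}$, and let $N$ be a common denominator of the $x^{(\nu)}$. The locally integrable, tempered function $Q\hat\phi$ is a polynomial in $\xi$ with $N$-periodic coefficients. For each $j\le d$, it is therefore annihilated by some power $K$ of the difference operator of step $Ne_j$. Taking inverse Fourier transforms gives

$$\big(e^{-2\pi i Nx_j}-1\big)^K\,Q(\partial)\phi=0\qquad(j=1,\dots,d).$$

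Thus $Q(\partial)\phi$ is supported in $N^{-1}\mathbf Z^d$. ∎

## References

[1] B. Adamczewski and J. P. Bell, "A problem about Mahler functions," *Ann. Sc. Norm. Super. Pisa*, vol. 17, 2017.

[2] C. de Boor, R. DeVore and A. Ron, "The structure of finitely generated shift-invariant spaces in $L_2(\mathbf R^d)$," *J. Funct. Anal.*, vol. 119, 1994.

[3] A. Cobham, "On the base-dependence of sets of numbers recognizable by finite automata," *Math. Systems Theory*, vol. 3, 1969.

[4] X. Dai, Q. Sun and Z. Zhang, "Compactly supported both $m$ and $n$ refinable distributions," *East J. Approx.*, vol. 6, 2000.

[5] I. Daubechies and J. C. Lagarias, "Two-scale difference equations II. Local regularity, infinite products of matrices and fractals," *SIAM J. Math. Anal.*, vol. 23, 1992.

[6] B. Forster, T. Blu and M. Unser, "Complex B-splines," *Appl. Comput. Harmon. Anal.*, vol. 20, 2006.

[7] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes," *Invent. Math.*, vol. 4, 1967.

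[8] H. Furstenberg, "Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation," *Math. Systems Theory*, vol. 1, 1967.

[9] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[10] A. Katok and K. Schmidt, "The cohomology of expansive $\mathbf Z^d$-actions by automorphisms of compact, abelian groups," *Pacific J. Math.*, vol. 170, 1995.

[11] J. Koenderink, "The structure of images," *Biological Cybernetics*, vol. 50, 1984.

[12] W. R. Madych and S. A. Nelson, "Polyharmonic cardinal splines," *J. Approx. Theory*, vol. 60, 1990.

[13] S. G. Mallat, "A theory for multiresolution signal decomposition: the wavelet representation," Tech. Rep. MS-CIS-87-22, University of Pennsylvania, 1987.

[14] C. A. Micchelli, C. Rabut and F. I. Utreras, "Using the refinement equation for the construction of pre-wavelets III: elliptic splines," *Numer. Algorithms*, vol. 1, 1991.

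[15] I. D. Morris, "The generalised Berger–Wang formula and the spectral radius of linear cocycles," *J. Funct. Anal.*, vol. 262, 2012; arXiv:0906.2915.

[16] R. D. Nussbaum, "The radius of the essential spectrum," *Duke Math. J.*, vol. 37, 1970.

[17] R. Schäfke and M. F. Singer, "Consistent systems of linear differential and difference equations," *J. Eur. Math. Soc.*, vol. 21, 2019.

[18] E. de Shalit, "Criteria for periodicity and an application to elliptic functions," arXiv:2001.11726, 2020.

[19] V. S. Shulman and Yu. V. Turovskii, "Joint spectral radius, operator semigroups, and a problem of W. Wojtyński," *J. Funct. Anal.*, vol. 177, 2000.

[20] Q. Sun and Z. Zhang, "A characterization of compactly supported both $m$ and $n$ refinable distributions," *J. Approx. Theory*, vol. 99, 1999.

[21] M. Unser and T. Blu, "Fractional splines and wavelets," *SIAM Review*, vol. 42, 2000.
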